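\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{claim}{Claim}[section]
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\ord}{ord}

\title{Efficient reconstruction of high rank sums of products\\ of arbitrary polynomials}
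\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Black-box factorization undoes a multiplication gate, whatever polynomials feed into it. We give a counterpart for addition gates of constant fan-in. Let $f=T_1+\dots+T_k$ be an $n$-variate polynomial over a finite field $\F$, where each $T_i$ has degree at most $d$ and is a product of \emph{arbitrary} polynomials of degree at most $d^{\varepsilon}$. The sum has high rank if, for every $i$, the irreducible factors of $T_i$ that divide no other gate, and whose multiplicity is prime to the characteristic, have Jacobian rank at least $d^{1/2+\gamma}$. Here $k$ and $\gamma>0$ are any constants, and $\varepsilon>0$ depends on them. Given black-box access to a high rank sum, we obtain the following randomized algorithms.
\begin{itemize}
\item $[$Sums of products$]$: In time $(nd\log|\F|)^{O(1)}$ we list decompositions of $f$ into $k$ products, the hidden one among them, with black-boxes for all irreducible factors.
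\item $[$Depth four$]$: If the irreducible factors have at most $s$ monomials, then in time $(nds\log|\F|)^{O(1)}$ we output a depth four circuit of top fan-in $k$ computing $f$.
\end{itemize}
The exponents do not depend on the degree of the factors. Sinha (ITCS 2022) solved high rank reconstruction over finite fields in polynomial time for two gates with linear factors. For non-linear factors, earlier worst case algorithms required multilinear circuits or sums of powers.
\end{abstract}

\section{Introduction}
In the reconstruction problem we may evaluate a polynomial at points of our choice, and must find a small arithmetic circuit for it. If the top gate is a multiplication, the algorithm of Kaltofen and Trager \cite{KT90} removes it: it returns black-boxes for the irreducible factors, without needing to know how they are computed. No comparable tool is known for an addition gate. The basic task is the following.

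\emph{Given black-box access to $f=T_1+\dots+T_k$, where each $T_i$ is a product of polynomials of smaller degree, find the products.}

Most work concerns linear factors, that is, $\Sigma\Pi\Sigma(k)$ circuits. Shpilka \cite{Shp09} for $k=2$, and Karnin and Shpilka \cite{KS09} for constant $k$, gave quasi-polynomial algorithms over small finite fields. Sinha reached polynomial time for $k=2$ under a rank assumption, first in characteristic zero \cite{Sin16} and then over all finite fields when the rank is $\Omega(\log^3d)$ \cite{Sin22}. The latter paper conjectures an extension to every constant $k$, at least for high rank. Saraf and Shringi \cite{SS25} treated $k=3$. Saraf, Shringi and Varadarajan \cite{SSV25} treated every constant $k$, in quasi-polynomial time, in zero or large characteristic.

Much less is known for non-linear factors. Multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuits can be reconstructed in polynomial time for $k=2$ \cite{GKL12}, and in quasi-polynomial time for constant $k$ over small fields \cite{BSV20}. Random formulas can be reconstructed \cite{GKQ14}. So can non-degenerate sums of powers, in time exponential in the degree of the bases \cite{GKS20}. Recently Kaplan, Shpilka and Tal \cite{KST26} showed, in the worst case, how to remove an addition gate whose inputs are high powers. None of these algorithms applies to two general products of quadratics. This leaves two questions.

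\smallskip
{\bf (Q1)} Is high rank enough for polynomial time reconstruction when the factors are non-linear and $k$ is any constant? {\bf (Q2)} Can the time stay polynomial when the degree of the factors grows, so that we can neither write a factor down densely nor solve for its coefficients? We answer both questions affirmatively.

\subsection{Our Results}
\paragraph{Notation and Preliminaries:} Let $\F$ be a finite field of characteristic $p$, with algebraic closure $\K$. A \emph{$\delta$-product} is a non-zero polynomial whose irreducible factors have degree at most $\delta$. The \emph{rank} of a set of polynomials is the rank of their gradients over $\F(x_1,\dots,x_n)$. For linear forms this is the usual rank. In general it is the Jacobian version of the algebraic rank of \cite{BMS13}. In a sum $T_1+\dots+T_k$, an irreducible factor of $T_i$ is \emph{private} if it divides no other $T_j$ and its multiplicity in $T_i$ is not divisible by $p$.

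\begin{definition}[High rank decomposition]
Given $d,\gamma,\varepsilon$, we call $f=T_1+\dots+T_k$ a \emph{high rank decomposition} if every $T_i$ is a $d^{\varepsilon}$-product of degree at most $d$ whose private factors have rank at least $d^{1/2+\gamma}$.
\end{definition}

\begin{theorem}[High rank reconstruction]\label{thm:main}
For all $k\ge2$ and $\gamma>0$ there are $\varepsilon>0$, $d_0$ and a randomized algorithm as follows. Its input is $n$, $d\ge d_0$ and black-box access to $f\in\F[x_1,\dots,x_n]$ with a high rank decomposition $T_1+\dots+T_k$. It runs in time $(nd\log|\F|)^{O(1)}$ and outputs a list of $k$-tuples of polynomials, as black-boxes for them and for their irreducible factors. With probability $1-o(1)$, every tuple consists of $d^{\varepsilon}$-products of degree at most $d$ with sum $f$, and $(T_1,\dots,T_k)$ is on the list.
\end{theorem}

\begin{theorem}[Depth four reconstruction]\label{thm:four}
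In the setting of Theorem \ref{thm:main}, suppose that the irreducible factors of the $T_i$ have at most $s$ monomials. Then a randomized algorithm runs in time $(nds\log|\F|)^{O(1)}$ and, with probability $1-o(1)$, outputs a $\Sigma\Pi\Sigma\Pi(k)$ circuit for $f$. Its product gates have degree at most $d$, and their factors have degree at most $d^\varepsilon$ and at most $s$ monomials.
\end{theorem}

The exponents depend only on $k$ and $\gamma$. If $\F$ is small, we query $f$ over an extension of degree $(nd)^{O(1)}$. We make some remarks.
\begin{itemize}
\item The rank assumption involves only about $d^{1/2+\gamma}$ factors of each gate. The other factors may carry almost all of the degree. They may be repeated, shared between gates, singular, mutually tangent or algebraically dependent. Even for the independent factors, nothing is assumed about how their zero sets meet.
\item In Theorem \ref{thm:four}, sparse polynomials can be replaced by any class that is closed under scaling and has a polynomial time reconstruction algorithm. This parallels the lifting theorem of \cite{KST26} for sums of high powers, which is deterministic and allows large $k$.
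\item For linear factors we get proper reconstruction of $\Sigma\Pi\Sigma(k)$ circuits in polynomial time over every finite field, as conjectured in \cite{Sin22}, under our rank assumption. For $k=2$ and linear factors, the assumption of \cite{Sin22} is weaker than ours.
\item We do not treat low rank, and we do not claim that the decomposition is unique. Our exponents are doubly exponential in $k$.
\end{itemize}

The proof has two main ingredients. The first is a colorful Sylvester--Gallai theorem for hypersurfaces. It takes over the role of ordinary lines in \cite{Sin22}.

\begin{proposition}[Ordinary points]\label{prop:ordinary}
In the setting of Theorem \ref{thm:main}, let $t\le 2k$ and $i_1,\dots,i_t\in[k]$. There is a point of $\K^n$ at which exactly $t$ irreducible factors of $T_1\cdots T_k$ vanish, the $j$-th being private to $T_{i_j}$, and at which their gradients are linearly independent.
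\end{proposition}

The exponent $1/2$ is optimal here. Take $T_1=\prod_{a,b}(y_a+z_b)$, $T_2=\prod_a y_a$ and $T_3=\prod_b z_b$, with $a,b\le\sqrt d$. All three ranks are at least $\sqrt d$, but $T_1$ vanishes wherever $T_2$ and $T_3$ do. Non-linear Sylvester--Gallai theorems were proposed in \cite{Gup14}. Results such as \cite{Shp19,PS20} give constant bounds for constant degree over $\mathbb C$, whereas we need growing degree and positive characteristic.

The second ingredient recovers a hypersurface from a long list in which some of its subvarieties are hidden. Put $\delta=\lfloor d^\varepsilon\rfloor$, and write $\bar Q$ for the restriction of a factor $Q$ to a random affine subspace of constant dimension $N$. Patterns, random sequences $\bP$, cells and regular factors are introduced in Definitions \ref{def:cell} and \ref{def:regular}.

\begin{proposition}[Climbing]\label{prop:climb}
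Fix an integer $a$, and let $N$ be large in terms of $a$ and $k$. A polynomial time algorithm takes $t\le2k$ and a list $\Gamma$ of at most $d^a$ varieties in $\K^N$, of co-dimension $t+1$ and degree at most $\delta^N$. It outputs at most $d^{a'}$ irreducible polynomials of degree at most $\delta$, where $a'$ depends only on $a$ and $k$. The output contains $\bar Q$ for every regular $Q$ such that, for some pattern of length $t$, all cells of $(Q;\bP)$ belong to $\Gamma$ with probability $1-o(1)$.
\end{proposition}

\subsection{Ideas and analysis of main algorithms}
\subsubsection{Theorem \ref{thm:main}: Key ideas}
On a subspace of constant dimension, which we call a slice, we can compute with varieties in polynomial time. Two private factors from each gate (one, if it is repeated) typically cut out components of the singular locus of $f$. The singular locus was used in this way for random formulas in \cite{GKQ14}, where a component reveals the ideal of the factors. In the worst case it does not: the intersection may break into many pieces, and these are mixed with unrelated components. Proposition \ref{prop:climb} turns these pieces into a list of candidate factors.

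Next we use an idea that goes back to \cite{Shp09,KS09}. On the zero set of one factor from every other gate, $f$ equals $T_i$. By guessing constantly many such sets we find the exponents in $T_i$ of almost all factors. The few remaining errors are poles of a logarithmic derivative, which we find by linear algebra.

\paragraph{Comparison with the algorithm in \cite{Sin22}:} We follow the same outline: vanishing loci, candidate factors, ordinary intersections, and recovery of one gate. However, a hyperplane is determined by two of its co-dimension one subspaces, whereas a hypersurface of degree $\delta$ may need more than $\delta$ subvarieties. Enumerating them, or solving for the coefficients of a factor, takes time exponential in $\delta$. Our algorithm guesses only constantly many objects.

\subsubsection{Proposition \ref{prop:ordinary}: Key ideas}
The restricted factors have rank at most $N$, so high rank seems to be lost. It survives in the way they respond when the slice is translated. We find $r\approx d^{1/2+\gamma}$ factors in each gate such that each of them can be moved, to first order, without moving the others. A fixed factor then contains a random intersection of these with probability about $1/r^2$, rather than the obvious $1/r$. This permits a union bound over all factors.

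\subsubsection{Proposition \ref{prop:climb}: Key ideas}
We raise the dimension one step at a time. Suppose that $\Gamma$ contains many divisors of an unknown variety $X$. These divisors often meet one another, while a variety not contained in $X$ meets $X$ in few places. We guess constantly many of the divisors and collect their common neighbors in $\Gamma$. Each guess reduces the number of false neighbors by a power of $d$. Base loci cause some errors that no guess removes, but few enough for interpolation to tolerate.

\section{Preliminaries}
\subsection{Notations and definitions}
A \emph{variety} is a closed subset of an affine space over $\K$ that is defined and irreducible over $\F$. Components are also taken over $\F$. The degree of a closed set is the sum of the degrees of its components over $\K$. The empty set has infinite co-dimension. A \emph{divisor} of a variety is a subvariety of co-dimension one in it. We write $\V(\cdot)$ for common zero sets, $\dd h$ for the differential of $h$, and ``vanishes on'' for ``vanishes identically on''. Irreducible polynomials are identified with their scalar multiples. Let $\cQ$ be the set of irreducible factors of $T_1\cdots T_k$, so that $|\cQ|\le kd$.

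We may assume $\gamma\le1/10$, and we put $\eta=d^{-\gamma}$. The constant $N=N(k)$ is fixed in Section \ref{sec:main}. We write $A\lesssim B$ if $A\le\delta^CB$, where $C$ depends on $k,\gamma$ but not on $\varepsilon$. We choose $\varepsilon$ so that each of the finitely many factors $\delta^C$ below is at most $d^{\gamma/2}$, and then take $d_0$ large. All $o(1)$ terms tend to zero with $d$ at a rate depending only on $k,\gamma$.

We assume $|\F|\ge(nd)^C$ for a large constant $C$. Otherwise we pass to a large enough extension of prime degree greater than $d$, over which irreducible polynomials of degree at most $d$ remain irreducible. At the end we discard outputs $T$ that are not defined over the original field $\F_q$, by testing $T(u_1^q,\dots,u_n^q)=T(u)^q$ at random points.

\subsection{Known results}
We use the Schwartz--Zippel lemma, Krull's height theorem and B\'ezout's inequality freely. A variety of degree $e$ is the common zero set of the polynomials of degree at most $e$ that vanish on it, and at a smooth point their gradients span its conormal space \cite{Hei83,Mum70}.

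\begin{lemma}[Effective Bertini theorem]\label{lem:bertini}
Fix $N\ge2$, and let $\Pi:\K^N\to\K^n$ be a uniformly random affine map over $\F$. Let $Z\subseteq\K^n$ be closed and irreducible over $\K$, of degree $e$ and co-dimension $j$. Except with probability $(2e)^{O(1)}/|\F|$, the set $\Pi^{-1}(Z)$ has co-dimension at least $j$, and if $j<N$ it is irreducible over $\K$ of co-dimension $j$. With the same error, an absolutely irreducible polynomial of degree $e$ keeps both properties when composed with $\Pi$.
\end{lemma}
For hypersurfaces this is due to Kaltofen \cite{Kal95}. The general case reduces to it by a random finite birational projection onto a hypersurface, as in \cite{CM06}.

\begin{lemma}[Computing in fixed dimension, \cite{Chi86,Gri86}]\label{lem:compute}
For fixed $N$, the components of a closed subset of $\K^N$ can be computed, each with equations and a generic point, in randomized time polynomial in the dense size of the input and in $\log|\F|$. Polynomials over their function fields can be factored in randomized polynomial time.
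\end{lemma}
Our other operations on varieties are linear algebra or power series expansion at these generic points. We amplify all randomized subroutines so that their errors are negligible.

\begin{lemma}[Black-box tools]\label{lem:tools}
The following take randomized polynomial time.
\begin{enumerate}
\item Factoring a black-box polynomial \cite{KT90}, and interpolating a sparse one \cite{KS01}.
\item Testing a function $\F^n\to\F$ with $d^{O(1)}$ queries, each uniformly distributed, so that polynomials of degree at most $d$ always pass, and functions $1/10$-far from all of them fail with high probability \cite{RS96,FS95}.
\item Evaluating anywhere the polynomial of degree at most $d$ that is $1/10$-close to a given function \cite{GS92}.
\end{enumerate}
\end{lemma}

\subsection{Slices and cells}
The objects of this subsection, other than the slice, are used only in the analysis.

Greedily choose $\lfloor d^{1/2+\gamma}/k\rfloor$ private factors from each gate, with jointly independent gradients. Among those of $T_i$ keep a set $\cF_i^0$ of size $R=\lfloor d^{1/2+\gamma}/2k\rfloor$, such that either all or none of its members have multiplicity one.

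Let $\cZ$ be the smallest family of varieties that contains $\K^n$ and, together with any $Z$ of co-dimension at most $N-2$, all components of $Z\cap\V(Q)$ for $Q\in\cQ$. It has $d^{O(1)}$ members, and those of co-dimension $j$ have degree at most $\delta^j$. It includes all components of the zero set of any $N-1$ or fewer factors. For each $Z\in\cZ$ of co-dimension $j\in\{1,2\}$, fix $j$ \emph{local equations}: polynomials of degree at most $\delta^2$ that vanish on $Z$ and have independent gradients at its general point. The local equation of $\V(Q)$ is $Q$.

A \emph{slice} is an affine map $\Pi:\K^N\to\K^n$ over $\F$. We write $\bar h=h\circ\Pi$ and $\bar Z=\Pi^{-1}(Z)$. The \emph{gradient of $h$ at $z\in\K^N$} is the vector $\nabla h(\Pi z)\in\K^n$. It should be distinguished from the differential $\dd\bar h(z)$, which has only $N$ coordinates.

\begin{lemma}\label{lem:slice}
Except with probability $d^{O(1)}/|\F|$, a random slice has the following properties.
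\begin{enumerate}
\item[(S1)] For $Q\in\cQ$, the polynomial $\bar Q$ is irreducible of degree $\deg Q$. For $Z,Z'\in\cZ$, the set $\bar Z$ is a variety of the same co-dimension as $Z$, and $\bar Z\subseteq\bar Z'$ only if $Z\subseteq Z'$.
\item[(S2)] The members of $\bigcup_i\cF_i^0$ have independent gradients at $0$. The local equations of any $Z$ have independent gradients at a general point of $\bar Z$.
\item[(S3)] If some local equations, of one or several varieties, vanish at $\Pi z$ and have independent gradients at $z$, then their restrictions have independent differentials at $z$.
\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{app:slice}. We call such a slice \emph{good}, and fix one. For a polynomial $h$, let $V_h\subseteq\K^n$ be the span of its gradients at all $z\in\K^N$. This space is spanned by the coefficient vectors of $\nabla h\circ\Pi$. So it is defined over $\F$ and has dimension at most $(\deg h)^N$.

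\begin{lemma}[Moving one factor at a time]\label{lem:free}
Let $r=\lfloor R/(8k^2\delta^N)\rfloor$. There are subsets $\cF_i\subseteq\cF_i^0$ of size $r$, with union $\cF$, and vectors $u_P\in\F^n$ for $P\in\cF$, such that for all $P,P'\in\cF$,
\[
u_P\cdot\nabla P'(\Pi z)=\begin{cases}g_P(z)&\text{if }P'=P,\\0&\text{otherwise,}\end{cases}
\]
where $g_P$ is a non-zero polynomial of degree less than $\deg P$.
\end{lemma}
\begin{proof}
Make $2r$ independent uniform draws from each $\cF_i^0$. A draw $P$ \emph{fails} if its gradient at $0$ lies in the sum of the spaces $V_{P'}$ of the other draws. That sum has dimension at most $2kr\delta^N$. By (S2), a draw fails with probability at most $2kr\delta^N/R\le1/4k$. So some outcome has at most $r$ failures. Keep $r$ successful draws from each gate, which are necessarily distinct. Let $u_P$ annihilate the other spaces $V_{P'}$ but not the gradient of $P$ at $0$.
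\end{proof}

Thus $d^{1/2+\gamma}\lesssim r$, and $r\ge\sqrt d$. At any point $z$, the $P\in\cF$ with $g_P(z)\ne0$ have independent gradients. With (S3) this gives:
\begin{itemize}
\item[$(\star)$] The polynomials $\bar P$ with $P\in\cF$ and $\bar P(z)=0\ne g_P(z)$ have independent differentials at $z$. Hence for any variety $X\subseteq\K^N$, there are at most $N$ members $P\in\cF$ such that $\bar P$ vanishes on $X$ and $g_P$ does not.
\end{itemize}

\begin{definition}[Cells]\label{def:cell}
A \emph{pattern} is a tuple $(i_1,\dots,i_t)\in[k]^t$. A \emph{random sequence} $\bP=(P_1,\dots,P_t)$ with this pattern has independent entries, with $P_j$ uniform in $\cF_{i_j}$. Put $g_\bP=\prod_jg_{P_j}$ and $\V(\bP)=\V(\bar P_1,\dots,\bar P_t)$. For $Q\in\cQ\cup\{0\}$, a \emph{cell} of $(Q;\bP)$ is a component of $\V(\bar Q)\cap\V(\bP)$ on which $g_\bP$ does not vanish. It is \emph{transversal} if the $\dd\bar P_j$, together with $\dd\bar Q$ when $Q\neq0$, are independent at its general point. A cell of $(0;\bP)$ is \emph{ordinary} if no $\bar Q$ with $Q\in\cQ$ outside $\bP$ vanishes on it.
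\end{definition}

We often use the following observation. Take any subset of the equations of a transversal cell $w$. Then exactly one component of its zero set contains $w$. This component is again a cell, has the expected co-dimension, and is smooth at a general point of $w$.

\begin{definition}[Regular factors]\label{def:regular}
Let $\cB$ be the set of all components of the sets $\V(\bar P,g_P)$ with $P\in\cF$. They have co-dimension two and degree at most $\delta^2$, and $|\cB|\le kr\delta^2$. A factor $Q\in\cQ$ is \emph{regular} if $\bar Q$ divides $g_P$ for at most $\eta r$ members $P\in\cF$, and vanishes on at most $\eta r$ members of $\cB$.
\end{definition}

\begin{lemma}\label{lem:regular}
The number of factors that are not regular is $\lesssim d^\gamma$.
\end{lemma}
\begin{proof}
Since $\prod_Pg_P$ has degree at most $kr\delta$, at most $k\delta/\eta$ factors violate the first condition. Two different factors vanish on at most $\delta^2$ common members of $\cB$. If $x=\lceil2k\delta^2/\eta\rceil$ factors violated the second condition, we would get $|\cB|\ge x\eta r-x^2\delta^2>kr\delta^2$.
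\end{proof}

\begin{lemma}[Excess intersections]\label{lem:excess}
Let $Z\subseteq\K^N$ be a fixed closed set over $\F$, of degree $e$ and co-dimension at least $j$. Let $h\ge0$, and let $\bP$ be a random sequence of length $t$. The probability that $(Z\cap\V(\bP))\setminus\V(g_\bP)$ has co-dimension at most $j+t-h$ is at most $e(N+\delta)^t/r^h$.
\end{lemma}
\begin{proof}
We use induction on $t$. The cases $t=0$ and $h=0$ are trivial, and we may assume that $Z$ is irreducible. If $g_{P_1}$ vanishes on $Z$, the set is empty. By $(\star)$, with probability at most $N/r$ the polynomial $\bar P_1$ vanishes on $Z$ and $g_{P_1}$ does not. We then apply the bound for $(t-1,h-1)$ to $Z$. In the remaining case $Z\cap\V(\bar P_1)$ has co-dimension at least $j+1$ and degree at most $e\delta$, and we apply the bound for $(t-1,h)$ to it. The two contributions add up to the claimed bound.
\end{proof}

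\begin{corollary}\label{cor:avoid}
Let $Q\in\cQ\cup\{0\}$, and let $L\in\F[z]$ be a fixed polynomial that is not a multiple of $\bar Q$. If $\bP$ has length at most $N$, then $L$ vanishes on some cell of $(Q;\bP)$ with probability $\lesssim\deg L/r$.
\end{corollary}
\begin{proof}
Apply Lemma \ref{lem:excess} to $\V(\bar Q,L)$ with $h=1$, and use Krull's theorem.
\end{proof}

The next lemma is the quantitative form of Proposition \ref{prop:ordinary}. It is proved in Section \ref{sec:ordinary}.

\begin{lemma}[Structure of cells]\label{lem:structure}
Let $\bP$ be a random sequence of length $t\le N-2$.
\begin{enumerate}
\item Let $Q$ be regular or zero. Except with probability $\lesssim\eta$, every cell of $(Q;\bP)$ is transversal, and for every prefix $\bP'$ of $\bP$, every cell of $(Q;\bP')$ contains a cell of $(Q;\bP)$. In particular, $(Q;\bP)$ has a cell.
\item Except with probability $\lesssim\eta$, every cell of $(0;\bP)$ is ordinary.
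\item Let $\cR$ be a set of irreducible factors of $T_i$, where $i$ does not occur in the pattern. The expected number of $Q\in\cR$ such that another member of $\cR$ vanishes on some cell of $(Q;\bP)$ is $\lesssim\eta|\cR|$.
\end{enumerate}
\end{lemma}

\section{High Rank Reconstruction: Proof of Theorem \ref{thm:main}}\label{sec:main}
Algorithm \ref{alg:slice} solves the problem on one slice. Sections \ref{sec:cand} to \ref{sec:rest} analyze its three steps, and Section \ref{sec:lift} returns to $n$ variables.

\begin{algorithm}[H]
\caption{Reconstruction on a slice}\label{alg:slice}
\textbf{Input -} The polynomial $\bar f$, obtained by interpolation.\\
\textbf{Output -} A list of $k$-tuples of polynomials of degree at most $d$.
\begin{enumerate}
\item Compute the candidate set $\cL$ with Algorithm \ref{alg:cand}.
\item Starting from $S=1$, run at most $\lceil2/\gamma\rceil+1$ rounds of Algorithm \ref{alg:round}, in all possible ways. Let $\cS$ be the set of resulting products.
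\item For every $(S_1,\dots,S_k)\in\cS^k$, run Algorithm \ref{alg:rest} to get $(S_1',\dots,S_k')$. If all degrees are at most $d$ and there are unique scalars with $\sum_ic_iS_i'=\bar f$, add $(c_1S_1',\dots,c_kS_k')$ to the list.
\end{enumerate}
\end{algorithm}

An \emph{$i$-block} is a sequence whose pattern lists every index other than $i$ once. On the zero set of an $i$-block we have $\bar f=\bar T_i$.

\subsection{Computing candidate factors}\label{sec:cand}

\begin{algorithm}[H]
\caption{Candidate factors}\label{alg:cand}
\textbf{Input -} $\bar f$. \qquad \textbf{Output -} A set $\cL$ of irreducible polynomials.
\begin{enumerate}
\item For each $m\in\{k,\dots,2k\}$, list the components of $\V(\bar f,\partial_1\bar f,\dots,\partial_N\bar f)$ of co-dimension $m$ and degree at most $\delta^N$, and apply Proposition \ref{prop:climb}. Let $\cL_0$ be the union of the outputs.
\item List the components of co-dimension $k$ and degree at most $\delta^N$ of all the sets $\V(\bar f,L_1,\dots,L_{k-1})$ with $L_j\in\cL_0$. Apply Proposition \ref{prop:climb} and return its output $\cL$.
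\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:cand}
The set $\cL$ contains $\bar Q$ for every regular $Q$, and $|\cL|\le d^a$ for an integer $a$ depending only on $k$.
\end{lemma}
\begin{proof}
The lists have at most $d^{2k}$ members in Step 1 and at most $|\cL_0|^{k-1}d^k$ in Step 2. This gives the size bound.

Consider a pattern that lists $i$ twice if the members of $\cF_i$ have multiplicity one, and once otherwise. Let $m$ be its length. We claim that an ordinary transversal cell of such a sequence is a component of the singular locus of $\bar f$. At a general point of the cell, the restricted entries $y_1,\dots,y_m$ are part of a system of local coordinates. Each $\bar T_i$ is a unit times a monomial of the form $y_jy_{j'}$, or of the form $y_j^b$ with $b\ge2$ and $p\nmid b$. Different gates use different coordinates. In the completed local ring, units have $b$-th roots for $p\nmid b$, so they can be absorbed into the coordinates. Then $\bar f$ is the sum of these monomials, and its partial derivatives generate an ideal with radical $(y_1,\dots,y_m)$. This proves the claim.

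Fix $i$, order the pattern so that it starts with $i$, and write the random sequence as $(Q,\bP)$. With probability $1-o(1)$ the following hold. The factor $Q$ is regular, by Lemma \ref{lem:regular}. The polynomial $g_Q$ vanishes on no cell of $(Q;\bP)$, by Corollary \ref{cor:avoid}. These cells are therefore cells of $(0;Q,\bP)$, and they are ordinary and transversal by Lemma \ref{lem:structure}. So they are all listed in Step 1. By Markov's inequality and Proposition \ref{prop:climb}, $\cL_0$ contains the restrictions of a $1-o(1)$ fraction of $\cF_i$.

Now let $Q$ be any regular factor, say of $T_i$, and let $\bP$ be a random $i$-block. With probability $1-o(1)$, its restricted entries lie in $\cL_0$, all cells of $(Q;\bP)$ are transversal, and all cells of $(0;\bP)$ are ordinary. A cell $w$ of $(Q;\bP)$ is then a divisor of the unique component $Y$ of $\V(\bP)$ containing it. On $Y$ we have $\bar f=\bar T_i$, which vanishes on $w$ but not on $Y$. Hence $w$ is listed in Step 2, and Proposition \ref{prop:climb} gives $\bar Q\in\cL$.
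\end{proof}

Put $c=2a+2$. None of the exponents of the list sizes depends on $N$. We can therefore now fix $N\ge ck+2$, large enough for the applications of Proposition \ref{prop:climb}.

\subsection{Finding almost all exponents}

\begin{algorithm}[H]
\caption{One round}\label{alg:round}
\textbf{Input -} $\bar f$, $\cL$, a product $S$ of members of $\cL$, and guesses $\mathbf L_1,\dots,\mathbf L_c\in\cL^{k-1}$.\\
\textbf{Output -} An updated product $S$.
\begin{enumerate}
\item Go over the components $Y$ of $\V(\mathbf L_1,\dots,\mathbf L_c)$ on which $\bar fS$ does not vanish. For each, go over the components $w$ of $Y\cap\V(\bar f)$ at whose general point the $c(k-1)$ guessed polynomials have independent differentials.
\begin{enumerate}
\item For $b\in[c]$, let $Y_b$ be the component of $\V(\mathbf L_b)$ containing $w$. Check that $\bar f/S$ has a zero or pole along exactly one divisor $D_b$ of $Y_b$ containing $w$.
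\item Check that exactly one $L\in\cL$ vanishes on all of $D_1,\dots,D_c$.
\item If the checks pass and $\ord_{D_1}(\bar f/S)/\ord_{D_1}(L)$, computed on $Y_1$, is an integer in $[d]$, record it for $L$.
\end{enumerate}
\item For each $L$ with a record, set its exponent in $S$ to one of its recorded values.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:round}
For every $i$ there is $S\in\cS$ such that the number of irreducible polynomials with different exponents in $S$ and $\bar T_i$ is $\lesssim d^\gamma$.
\end{lemma}
\begin{proof}
For the current $S$, let $\cR$ be the set of regular factors $Q$ of $T_i$ with $\bar Q\nmid S$. Let $\cJ$ be the set of irreducible polynomials, other than the restrictions of members of $\cR$, whose exponents in $S$ and $\bar T_i$ differ. Initially $|\cR|\le d$ and $|\cJ|\lesssim d^\gamma$. We show that, as long as $\cR\neq\emptyset$, some guess multiplies $|\cR|$ by at most $d^{-\gamma/2}$ and $|\cJ|$ by a factor $\lesssim1$. The lemma follows, because the number of rounds is constant. Our guess will be the restriction of a sequence $\bP$ made of $c$ independent random $i$-blocks $\bP_1,\dots,\bP_c$.

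\emph{Few records are wrong.} Suppose that a record is made at $w$, and that no member of $\cJ$ vanishes on $w$. Near a general point of $w$, the function $\bar f/S$ on $Y_b$ equals $\bar T_i/S$. This is a unit times $\prod\bar Q^{a_Q}$, where $Q$ runs over the members of $\cR$ vanishing on $w$ and $a_Q$ is the multiplicity of $Q$ in $T_i$. By check (a) the product is not empty. Each such $\bar Q$ vanishes on a divisor of $Y_b$ containing $w$, which must be $D_b$. Since $\bar Q\in\cL$, check (b) forces $\bar Q=L$. So the product has a single term, and the recorded value is $a_Q$.

The members of $\cJ$ divide $\bar T_iS$, so they vanish on none of the varieties $Y$ considered. Hence the number of $w$ on which some member of $\cJ$ vanishes is $\lesssim|\cJ|$. This bounds the number of wrong records, and so the growth of $\cJ$.

\emph{Most members of $\cR$ are recorded.} Fix $Q\in\cR$ and consider these events.
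\begin{enumerate}
\item All entries of $\bP$ are regular, so that the guess is allowed.
\item $(Q;\bP)$ has a transversal cell $w$, and all cells of $(0;\bP)$ are ordinary.
\item No member of $\cJ$ vanishes on a cell of $(Q;\bP)$.
\item No $L\in\cL\setminus\{\bar Q\}$ vanishes, for every $b\in[c]$, on a cell of $(Q;\bP_b)$.
\item No other member of $\cR$ vanishes on a cell of $(Q;\bP)$.
\end{enumerate}
The first two fail with probability $\lesssim\eta$, by Lemmas \ref{lem:regular} and \ref{lem:structure}. By Corollary \ref{cor:avoid}, the third fails with probability $\lesssim|\cJ|/r\lesssim\eta$. By the same corollary and independence of the blocks, the fourth fails with probability $\lesssim d^ar^{-c}\le1/d$. Part 3 of Lemma \ref{lem:structure} handles the fifth on average over $Q$. So for some choice of $\bP$, all five events hold for all but a $d^{-\gamma/2}$ fraction of $\cR$.

For such a $Q$, let $Y$ be the component of $\V(\bP)$ containing $w$. It is ordinary, and every irreducible factor of $S$ divides $\bar T_i$ or lies in $\cJ$. Hence $\bar fS$ does not vanish on $Y$, and the algorithm examines $w$. Near a general point of $w$, the function $\bar f/S$ on $Y_b$ is a unit times $\bar Q^{a_Q}$. Thus check (a) passes, with $D_b$ a cell of $(Q;\bP_b)$. Check (b) passes by the fourth event. So $\bar Q$ receives a positive exponent, and $Q$ leaves $\cR$ for good.
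\end{proof}

\subsection{Correcting the remaining exponents}\label{sec:rest}
Some factors may have no zeros on the varieties used so far. For example, $x$ has none on $\V(1+xy)$. We find the missing factors, and remove the false ones, by interpolating a logarithmic derivative. As in the Welch--Berlekamp decoder \cite{WB86}, the unknown denominator also serves as an error locator.

\begin{algorithm}[H]
\caption{Correction}\label{alg:rest}
\textbf{Input -} $\bar f$ and products $S_1,\dots,S_k$. \qquad \textbf{Output -} Products $S_1',\dots,S_k'$, or failure.\\
For each $i$, set $S=S_i$, do the following for $j=0,1,\dots$ while $p^j\le d$, and then set $S_i'=S$. Fail if a step is impossible or an exponent exceeds $d$.
\begin{enumerate}
\item Collect the components $Y$ of co-dimension $k-1$ of all sets $\V(L_l:l\ne i)$, with $L_l$ an irreducible factor of $S_l$. Keep those on which $\bar fS$ does not vanish and $\bar f/S=e_Y^{p^j}$ for some $e_Y\in\F(Y)$.
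\item By linear algebra find a polynomial $H$ and a polynomial $1$-form $\xi$, of degree at most $d^{2\gamma}$ and not both zero, such that $H\,\dd e_Y/e_Y=\xi|_Y$ on every kept $Y$.
\item Write $\xi/H=\sum_Lb_L\,\dd L/L$, over the irreducible factors $L$ of $H$, with $b_L\in\{0,\dots,p-1\}$. For each $b_L\ne0$, add $p^jb_L$ to the exponent of $L$ in $S$ and reduce it modulo $p^{j+1}$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:rest}
If each $S_i$ is as in Lemma \ref{lem:round}, then each $S_i'$ is a scalar multiple of $\bar T_i$.
\end{lemma}
\begin{proof}
Let $J$ be the product of the irreducible polynomials whose exponents in $S_l$ and $\bar T_l$ differ for some $l$. Then $\deg J^2\le d^{2\gamma}$. We maintain the following invariant before iteration $j$: the exponents in $S$ and $\bar T_i$ lie in $[0,d]$, agree modulo $p^j$, and differ only at factors of $J$. Once $p^j>d$, this gives the lemma.

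By the invariant, $\bar T_i/S$ is a scalar times $E^{p^j}$, where $E$ is a product of integer powers of factors of $J$. Put $\xi_0=J\,\dd E/E$, a polynomial $1$-form. If $J$ does not vanish on a kept $Y$, then each $L_l$ divides $\bar T_l$. On such a $Y$ we have $\bar f=\bar T_i$, and therefore $\dd e_Y/e_Y=(\xi_0/J)|_Y$. It follows that $(J^2,J\xi_0)$ is a solution in Step 2, since on the other kept $Y$ both sides are zero.

Let $(H,\xi)$ be any solution, and put $\theta=H\xi_0-J\xi$. This form restricts to zero on each kept $Y$ on which $J$ does not vanish. Suppose that $\theta$ has a non-zero coefficient $\theta_1$. Let $\bP$ consist of two independent random $i$-blocks. By Lemma \ref{lem:structure} and Corollary \ref{cor:avoid}, with probability $1-o(1)$ no restricted entry divides $J$, and $(0;\bP)$ has an ordinary transversal cell $w$ on which $J\theta_1$ does not vanish.

Let $Y,Y'$ be the components through $w$ of the zero sets of the two blocks. Both are kept. Indeed, a restricted entry from $\cF_l$ divides $S_l$, every irreducible factor of $S$ divides $J\bar T_i$, and scalars are $p^j$-th powers. At a general point of $w$, the form $\theta$ annihilates the tangent spaces of $Y$ and $Y'$. By transversality these span $\K^N$. So $\theta_1$ vanishes on $w$, a contradiction.

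Hence $\theta=0$, which gives $H\ne0$ and $\xi/H=\dd E/E$. Over a perfect field an irreducible $L$ does not divide $\dd L$, so the forms $\dd L/L$ have distinct poles. Thus $b_L$ is the exponent of $L$ in $E$ modulo $p$, and every $L$ for which this is non-zero divides $H$. Each updated exponent is the true exponent reduced modulo $p^{j+1}$. This restores the invariant.
\end{proof}

\begin{lemma}\label{lem:onslice}
On a good slice, Algorithm \ref{alg:slice} takes time $(d\log|\F|)^{O(1)}$ and lists $d^{O(1)}$ tuples, one of which is $(\bar T_1,\dots,\bar T_k)$.
\end{lemma}
\begin{proof}
On an ordinary cell of an $i$-block, $\bar T_i$ is the only gate that does not vanish. So the $\bar T_i$ are linearly independent, and Lemmas \ref{lem:round} and \ref{lem:rest} show that their tuple is listed. Each branch guesses constantly many members of $\cL$, so there are $d^{O(1)}$ branches. Each performs polynomially many operations on varieties and polynomials of degree $d^{O(1)}$ in $N$ variables, to which Lemma \ref{lem:compute} applies.
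\end{proof}

\subsection{From a slice to all variables}\label{sec:lift}
We use the values at one point as advice, as in \cite{STV01}. Impose the time and size bounds of Lemma \ref{lem:onslice} on all runs of Algorithm \ref{alg:slice}, and choose its random bits once. Choose a random slice $\Pi$, random distinct points $z_0,z_1\in\F^N$, and an affine function $\lambda$ with $\lambda(z_0)=0$ and $\lambda(z_1)=1$. For $u\in\F^n$ put
\[
\Pi_u(z)=\Pi(z)+\lambda(z)\,(u-\Pi(z_1)),\qquad\text{so that}\quad\Pi_u(z_0)=\Pi(z_0),\quad\Pi_u(z_1)=u.
\]
For $\alpha\in\F^k$ define $\Phi_\alpha:\F^n\to\F^k$ as follows. On input $u$, run Algorithm \ref{alg:slice} on $f\circ\Pi_u$. If exactly one listed tuple has value $\alpha$ at $z_0$, return its value at $z_1$. Otherwise return zero.

Let $T=(T_1,\dots,T_k)$ and $\alpha^*=T(\Pi z_0)$. For uniform $u$, the slice $\Pi_u$ is uniform and independent of $z_0$. So for any desired constant $C$, with probability at least $1-d^{-2C}$ the list contains $T\circ\Pi_u$ and its distinct tuples have distinct values at $z_0$. In that case $\Phi_{\alpha^*}(u)=T(u)$. By Markov's inequality, with probability $1-o(1)$ over the initial choices, $\Phi_{\alpha^*}$ differs from $T$ on at most a $d^{-C}$ fraction of $\F^n$.

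Run Algorithm \ref{alg:slice} on $f\circ\Pi$ and evaluate its list at $z_0$. This gives $d^{O(1)}$ values $\alpha$, which include $\alpha^*$ with probability $1-o(1)$. For each of them, apply the low degree test to the $k$ coordinates of $\Phi_\alpha$. If they pass, self-correct them and factor the resulting polynomials, using Lemma \ref{lem:tools}. Output the tuple if its members are $\delta$-products and a random identity test confirms that their sum is $f$. With probability $1-o(1)$ all output tuples are valid. For large $C$ the test sees no error of $\Phi_{\alpha^*}$, with probability $1-o(1)$, and then $T$ is output. The total time is $(nd\log|\F|)^{O(1)}$. This proves Theorem \ref{thm:main}. \qed

\section{Depth Four Reconstruction: Proof of Theorem \ref{thm:four}}
Run the algorithm of Theorem \ref{thm:main}. For each listed tuple, run $s$-sparse interpolation on every irreducible factor, stopping if it exceeds its time bound. Assemble the circuit, with scalars determined by evaluation at a random point. Return the first circuit that meets the stated bounds and passes a random identity test against $f$. The tuple $(T_1,\dots,T_k)$ yields such a circuit. The same proof works with any other reconstruction algorithm in place of sparse interpolation. \qed

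\section{Proof of Proposition \ref{prop:ordinary}}\label{sec:ordinary}
Parts 1 and 2 of Lemma \ref{lem:structure}, with $Q=0$, give an ordinary transversal cell with pattern $(i_1,\dots,i_t)$. The image under $\Pi$ of its general point is the point required by Proposition \ref{prop:ordinary}. It remains to prove the lemma.

\subsection{A second factor of $1/r$}
Let $Z\in\cZ$ have co-dimension $j\in\{1,2\}$. By (S2), some $j\times j$ minor of the gradients of its local equations does not vanish on $\bar Z$. Let $Z^\flat\subset\bar Z$ be the zero set of this minor. It has co-dimension at least $j+1$ and degree $\lesssim1$.

\begin{claim}\label{clm:hit}
There is a set $\mathcal H_Z\subseteq\cF$ of size $\lesssim1$ with the following property. Let $\bP$ have distinct entries, none in $\mathcal H_Z$. Then at every point of $\bar Z\cap\V(\bP)$ outside $Z^\flat\cup\V(g_\bP)$, the restrictions of the entries and of the local equations of $Z$ have independent differentials.
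\end{claim}
\begin{proof}
Let $V$ be the sum of the spaces $V_h$ over the local equations $h$ of $Z$. Define $U:\K^n\to\K^\cF$ by $U(v)=(u_P\cdot v)_{P\in\cF}$. Choose a set $\mathcal H_Z$ of at most $\dim V\le2\delta^{2N}$ coordinates onto which $U(V)$ projects injectively.

Suppose that the differentials are dependent at such a point $z$. By (S3) the gradients are dependent too. Those of the local equations are independent, so $\sum_l\lambda_l\nabla P_l(\Pi z)\in V$ for some $\lambda\ne0$. The image of this vector under $U$ has entries $\lambda_lg_{P_l}(z)$ on $\bP$ and zero elsewhere. It is a non-zero vector of $U(V)$ that vanishes on $\mathcal H_Z$, which is impossible.
\end{proof}

\begin{lemma}\label{lem:square}
For a random sequence $\bP$ of length $t\le N$, the following event has probability $\lesssim1/r^2$: the entries are distinct, none of their restrictions vanishes on $\bar Z$, and $(\bar Z\cap\V(\bP))\setminus\V(g_\bP)$ has co-dimension less than $j+t$.
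\end{lemma}
\begin{proof}
Take a component of too small co-dimension. The differentials are dependent at all its points. By Claim \ref{clm:hit}, either it lies in $Z^\flat$ or some entry belongs to $\mathcal H_Z$. The first case has probability $\lesssim1/r^2$, by Lemma \ref{lem:excess} with $h=2$. For the second, fix a position and some $P\in\mathcal H_Z$ such that $\bar P$ does not vanish on $\bar Z$. That position holds $P$ with probability at most $1/r$. Lemma \ref{lem:excess} with $h=1$, applied to $\bar Z\cap\V(\bar P)$ and the other $t-1$ entries, gives a further factor $\lesssim1/r$.
\end{proof}

\paragraph{Proof of Part 2 of Lemma \ref{lem:structure}:} An entry is repeated with probability $\lesssim1/r$. Otherwise, if $Q$ is outside $\bP$ and $\bar Q$ vanishes on a cell of $(0;\bP)$, then the event of Lemma \ref{lem:square} occurs for $Z=\V(Q)$. Summing over $Q$, the probability is $\lesssim1/r+d/r^2\lesssim\eta$. \qed

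\subsection{Proof of Part 1 of Lemma \ref{lem:structure}}
\paragraph{Transversality.} The entries are distinct except with probability $\lesssim1/r$. For $Q=0$, transversality then follows from $(\star)$. For $Q\ne0$ put $Z=\V(Q)$. Except with probability $\lesssim1/r$, no entry is in $\mathcal H_Z$ and, by Lemma \ref{lem:excess}, no cell of $(Q;\bP)$ lies in $Z^\flat$. Claim \ref{clm:hit} now applies.

\paragraph{Existence.} It suffices to treat the prefix $\bP'$ of length $t-1$, and then take a union bound over the lengths. Let $P$ be the last entry. If $Q\ne0$, put $\kappa=1$ and let $\cB_Q$ be the set of members of $\cB$ inside $\V(\bar Q)$. If $Q=0$, put $\kappa=0$ and $\cB_Q=\emptyset$. Let $W_P$ be the union of the components of $\V(\bar Q,\bar P,g_P)$ that do not belong to $\cB_Q$. It has co-dimension at least $\kappa+2$. Each of the following holds except with probability $\lesssim\eta$.
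\begin{enumerate}
\item[(a)] The cells of $(Q;\bP')$ have co-dimension $\kappa+t-1$, and those of $(Q;\bP)$ have co-dimension $\kappa+t$.
\item[(b)] No cell of $(Q;\bP')$ lies in a member of $\cB_Q$.
\item[(c)] $g_P$ vanishes on no cell of $(Q;\bP')$.
\item[(d)] $(W_P\cap\V(\bP'))\setminus\V(g_{\bP'})$ has co-dimension greater than $\kappa+t$.
\end{enumerate}
For (a), (b) and (d), apply Lemma \ref{lem:excess} to $\V(\bar Q)$, to the union of $\cB_Q$, which has degree $\lesssim\eta r$, and to $W_P$ with $P$ fixed. For (c), note that $g_P$ is a multiple of $\bar Q$ with probability at most $\eta$, and use Corollary \ref{cor:avoid}.

Fix $\bP'$ satisfying (b), and one of the $\lesssim1$ cells $X$ of $(Q;\bP')$. Let $\cD$ be the set of divisors of $X$ that lie in $\V(g_{\bP'})$ or in a member of $\cB_Q$. By B\'ezout's inequality, $|\cD|\lesssim\eta r$. Let $\cG$ be the set of $P\in\cF$ such that $g_P\bar P$ does not vanish on $X$ and all components of $X\cap\V(\bar P)$, if there are any, belong to $\cD$.

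\begin{claim}
$|\cG|\lesssim\eta r$.
\end{claim}
\begin{proof}
By (S1), $X=\bar Z$ for some $Z\in\cZ$ of co-dimension at most $N-2$. The members of $\cG$ have independent gradients at a general point $z\in X$. So the map $\K^n\to\K^\cG$ that they define has a fiber of local dimension $n-|\cG|$ at $\Pi z\in Z$. Hence the image of $Z$ has dimension at least $|\cG|-N$. In other words, at least $|\cG|-N$ members of $\cG$ are algebraically independent in $\F(Z)$.

By (S1) again, distinct components of the sets $Z\cap\V(P)$, for $P\in\cG$, restrict to distinct members of $\cD$. So there are at most $|\cD|$ of them. Let $Z^\nu$ be the normalization of the projective closure of $Z$. By B\'ezout's theorem, at most $\delta\deg Z$ prime divisors of $Z^\nu$ lie over each of these components, and at most $\deg Z$ lie over infinity. The zeros and poles on $Z^\nu$ of all members of $\cG$ are thus supported on $\lesssim\eta r$ prime divisors.

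A function on $Z^\nu$ without zeros and poles is algebraic over $\F$. Consequently the principal divisors of algebraically independent functions are linearly independent over $\mathbb Z$. This gives $|\cG|-N\lesssim\eta r$.
\end{proof}

By the claim, (c) and $(\star)$, except with probability $\lesssim\eta$, every such $X$ has a divisor $w\notin\cD$ on which $\bar P$ vanishes. By (a) it has co-dimension $\kappa+t$. It lies neither in $\V(g_{\bP'})$ nor in a member of $\cB_Q$, and by (d) it does not lie in $W_P$. Hence $g_P$ does not vanish on $w$. So $w$ lies in a cell of $(Q;\bP)$, and equals that cell by (a). \qed

\subsection{Proof of Part 3 of Lemma \ref{lem:structure}}
Here a union bound over pairs of factors is too weak, because an entry may vanish on a whole component of the intersection of two factors. We bound the number of such coincidences by the sampling argument that Katz and Trevisan \cite{KT00} used for locally decodable codes.

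Form an edge-colored multigraph on $\cR$, with colors $P\in\cF\setminus\cF_i$. Join $Q\neq Q'$ in color $P$ if $\V(\bar Q,\bar Q')$ has a component on which $\bar P$ vanishes and $g_P$ does not. Let $n_P$ be the number of vertices incident to color $P$.

\begin{claim}\label{clm:colors}
The edges inside a set $\mathcal A\subseteq\cR$ use at most $(\delta+1)^N|\mathcal A|$ colors.
\end{claim}
\begin{proof}
For each color $P$ that is used, choose an edge $QQ'$ and a corresponding component $\bar Z_P$, where $Z_P$ is a component of $\V(Q,Q')$. By (S1), $P$ vanishes on $Z_P$. Also by (S1), we can choose $z_P\in\bar Z_P$ such that $g_P(z_P)\ne0$ and $\Pi z_P$ lies on no other component of $\V(Q,Q')$.

In the space of all affine maps $\Pi':\K^N\to\K^n$, consider the closed set
\[
M=\{\Pi':Q\circ\Pi'=\bar Q\text{ for all }Q\in\mathcal A\}.
\]
It contains $\Pi$ and is defined by at most $(\delta+1)^N|\mathcal A|$ equations, which bounds its co-dimension at $\Pi$. For $\Pi'\in M$, the point $\Pi'z_P$ still lies in $\V(Q,Q')$. For $\Pi'$ in a Zariski neighborhood of $\Pi$, it therefore lies in $Z_P$. So near $\Pi$, the set $M$ satisfies the equations $P(\Pi'z_P)=0$, one for each color.

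The derivative of $P(\Pi'z_P)$ at $\Pi$ under translation by $u_{P'}$ is $g_P(z_P)\neq0$ if $P'=P$, and zero otherwise. So these equations have independent differentials. Hence the co-dimension of $M$ at $\Pi$ is at least the number of colors.
\end{proof}

\begin{claim}\label{clm:collisions}
$\sum_Pn_P\lesssim|\cR|^{3/2}$.
\end{claim}
\begin{proof}
The edges of color $P$ form a union of cliques, one for each co-dimension two variety involved. Since $P\notin\cR$, the varieties involved at a vertex $Q$ are components of $\V(\bar Q,\bar P)$. So each vertex is in at most $\delta^2$ of the cliques. A maximal matching leaves at most one vertex of each clique uncovered. Its size $\mu_P$ therefore satisfies $n_P\le2(1+\delta^2)\mu_P$.

Put each vertex into $\mathcal A$ independently with probability $|\cR|^{-1/2}$. Color $P$ appears inside $\mathcal A$ with probability at least $1-(1-1/|\cR|)^{\mu_P}\ge\mu_P/(2|\cR|)$. Taking expectations in Claim \ref{clm:colors} gives $\sum_P\mu_P\le2(\delta+1)^N|\cR|^{3/2}$.
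\end{proof}

Now suppose that $Q'\in\cR\setminus\{Q\}$ vanishes on a cell of $(Q;\bP)$. The cell has co-dimension at most $t+1$ and lies in a component $\bar Z$ of $\V(\bar Q,\bar Q')$. Then an entry is repeated, or the event of Lemma \ref{lem:square} occurs for $Z$, or $\bar P$ vanishes on $\bar Z$ for some entry $P$. In the last case $Q$ is incident to color $P$. By Claim \ref{clm:collisions}, the expected number of such $Q$ is
\[
\lesssim\frac{|\cR|}{r}+\frac{|\cR|^2}{r^2}+\frac{|\cR|^{3/2}}{r}\lesssim\eta|\cR|,
\]
since $|\cR|\le d$ and $d^{1/2+\gamma}\lesssim r$. \qed

\section{Proof of Proposition \ref{prop:climb}}
Put $e=\delta^N$. We apply Algorithm \ref{alg:climb} with $j=t,t-1,\dots,1$. We then output the equations of those resulting hypersurfaces that have degree at most $\delta$. In this section $a$ and $c$ refer to the current list.

\begin{algorithm}[H]
\caption{Climbing one step}\label{alg:climb}
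\textbf{Input -} A list $\Gamma$ of at most $d^a$ varieties of co-dimension $j+1$ and degree at most $e$.\\
\textbf{Output -} A list $\Gamma'$ of varieties of co-dimension $j$ and degree at most $e$.\\
Put $c=2a+2$. For all $Z_1,\dots,Z_c\in\Gamma$ and all components $Y$ of $Z_1\cap\dots\cap Z_c$ of co-dimension $j+c$, do the following.
\begin{enumerate}
\item Call $Z\in\Gamma$ \emph{attached at} a divisor $w$ of $Y$ if $w$ is a component of $Y\cap Z$ and, for each $b\in[c]$, $w$ lies in a component of $Z\cap Z_b$ of co-dimension $j+2$. For each $w$ at which some variety is attached, choose one such variety $Z_w$.
\item Split the distinct chosen varieties into groups of size $e^2+1$, ignoring the remainder. For each group, compute the common zero set of all polynomials of degree at most $e$ that vanish on the group. Add it to $\Gamma'$ if it is a variety of co-dimension $j$ and degree at most $e$.
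\end{enumerate}
\end{algorithm}

We have $|\Gamma'|\lesssim|\Gamma|^{c+1}$, so $|\Gamma'|\le d^{a(c+1)+1}$. The time is polynomial by Lemma \ref{lem:compute}. We require $N\ge j+c+2$ in each of the $t$ steps. The only cell of $Q$ with the empty sequence is $\V(\bar Q)$. Hence the proposition follows from $t$ applications of the next lemma.

\begin{lemma}
Let $Q$ be regular, let $\bP$ be a random sequence of length $j$, and let $\bP'$ be its prefix of length $j-1$. If all cells of $(Q;\bP)$ belong to $\Gamma$ with probability $1-o(1)$, then all cells of $(Q;\bP')$ belong to $\Gamma'$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Extend $\bP'$ by independent entries $A_1,\dots,A_c,P$, each distributed as the last entry of $\bP$. The following events hold with probability $1-o(1)$.
\begin{enumerate}
\item[(E1)] For each new entry $A\in\{A_1,\dots,A_c,P\}$, all cells of $(Q;\bP',A)$ belong to $\Gamma$.
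\item[(E2)] The conclusions of Part 1 of Lemma \ref{lem:structure} hold for $Q$ and the extended sequence.
\item[(E3)] For every cell $X$ of $(Q;\bP')$ and every $Z\in\Gamma$ with $Z\not\subseteq X$, there is an index $b$ such that $Z\cap X$ has no component of co-dimension $j+2$ on which $\bar A_b$ vanishes and $g_{A_b}$ does not.
\end{enumerate}
Only (E3) needs an argument. The set $Z\cap X$ has at most $e^2$ components, and by $(\star)$ each of them excludes at most $N$ values of $A_b$. So (E3) fails with probability at most $e\,d^a(Ne^2/r)^c\lesssim1/d$.

By Markov's inequality, for a $1-o(1)$ fraction of the prefixes $\bP'$ we can fix $A_1,\dots,A_c$ so that all three events hold for at least $r/2$ values of $P$. Fix these choices and a cell $X$ of $(Q;\bP')$. We show that $X\in\Gamma'$.

\emph{Many varieties are chosen.} For each of the $r/2$ values of $P$, the cell $X$ contains a transversal cell $w_P$ of $(Q;\bP',A_1,\dots,A_c,P)$. In particular $X$ has co-dimension $j$. Each $w_P$ lies in one of the at most $e$ cells of $(Q;\bP',A_1,\dots,A_c)$. Let $Y$ be such a cell that contains $w_P$ for at least $r/2e$ values of $P$, and consider only these values.

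Let $Z_b$ be the unique cell of $(Q;\bP',A_b)$ containing $Y$. By transversality, $Z_b\subseteq X$ and $Y$ is a component of $\bigcap_bZ_b$ of co-dimension $j+c$. By (E1), each $Z_b$ belongs to $\Gamma$. So the algorithm examines $Z_1,\dots,Z_c,Y$. For the same reasons, the cell of $(Q;\bP',P)$ containing $w_P$ belongs to $\Gamma$ and is attached at $w_P$. By $(\star)$, at most $N$ values of $P$ give the same $w_P$. A variety is attached at no more than $e^2$ divisors of $Y$. Hence at least $r/(2Ne^3)$ distinct varieties are chosen.

\emph{Few chosen varieties lie outside $X$.} Suppose that $Z\not\subseteq X$ is attached at $w$. For each $b$, there is a component of $Z\cap Z_b$ of co-dimension $j+2$ containing $w$. It is also a component of $Z\cap X$, which has co-dimension at least $j+2$, and $\bar A_b$ vanishes on it. By (E3), some $g_{A_b}$ vanishes on $w$. The product $g_{A_1}\cdots g_{A_c}$ does not vanish on the cell $Y$, so there are at most $c\delta e$ such divisors $w$. Since only one variety is chosen for each $w$, at most $c\delta e$ of the chosen varieties lie outside $X$.

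As $r\ge\sqrt d$ and $e\lesssim1$, there are more than $c\delta e$ groups. So some group consists of $e^2+1$ distinct divisors of $X$. By B\'ezout's inequality, a polynomial of degree at most $e$ vanishes on this group if and only if it vanishes on $X$. These polynomials cut out $X$, so $X\in\Gamma'$.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:slice}}\label{app:slice}
There are $d^{O(1)}$ conditions, so it suffices to show that each fails with probability $d^{O(1)}/|\F|$.

\paragraph{(S1).} The components of $Z$ over $\K$ are Galois conjugate. By Lemma \ref{lem:bertini} their preimages are irreducible over $\K$ and have the same co-dimension. The preimages are again conjugate, so $\bar Z$ is a variety. If $Z\not\subseteq Z'$, then $Z\cap Z'$ has larger co-dimension than $Z$. By the same lemma, so does $\bar Z\cap\bar Z'$. Likewise, the absolutely irreducible factors of $Q$ keep their degree and irreducibility. They remain distinct, because their pairwise intersections keep co-dimension at least two. Since they form one Galois orbit, $\bar Q$ is irreducible over $\F$.

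\paragraph{(S2).} For the first statement, apply the Schwartz--Zippel lemma to a non-zero maximal minor of the Jacobian at the uniform point $\Pi(0)$. For the second, take a maximal minor of the gradients of the local equations that does not vanish on $Z$. Apply Lemma \ref{lem:bertini} to the components of its zero set in $Z$.

\paragraph{(S3).} It suffices to treat $t\le N+1$ polynomials $h_1,\dots,h_t$. Write $\Pi z=Mz+b$. Let $I$ be the set of triples $(M,b,z)$ such that the $h_l$ vanish at $x=Mz+b$, the vectors $\nabla h_l(x)$ are independent, and the vectors $M^{\mathsf T}\nabla h_l(x)$ are dependent.

For fixed $z$, use $(x,M)$ as coordinates. The conditions on $x$ have co-dimension $t$. Given such an $x$, the condition on $M$ says that an unconstrained $N\times t$ matrix has rank less than $t$, which has co-dimension $N-t+1$. So $I$ has co-dimension at least $N+1$, and its projection to the $(M,b)$ coordinates is not dense.

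The set $I$ is open in the zero set of $O(1)$ polynomials of degree $O(\delta^2)$, so its closure has degree $\delta^{O(1)}$. Its projection therefore lies in a hypersurface of degree $\delta^{O(1)}$. By the Schwartz--Zippel lemma, a random $(M,b)$ avoids this hypersurface except with probability $\delta^{O(1)}/|\F|$. \qed

\end{document}
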